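\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{\bf The worst-case complexity of solution paths of exclusive lasso models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an identity design, the exclusive lasso is solved by sorting, and its support shrinks as the regularization parameter grows. We determine how complicated the solution path can be for a general design with $m$ observations and $n$ features. For every partition of the features into groups of size at least two, we give a formula for the largest number of supports on one path, tight up to a factor $2^{O(m)}$. For fixed $m$ and $l$ groups of equal size, the answer is $\Theta(n^{\min\{m-1,\lfloor (m+l-1)/2\rfloor\}})$, against $\Theta(n^{\lfloor m/2\rfloor})$ for the lasso. The result covers linear and logistic regression. For linear regression we also show that the path, unlike the lasso path, can return to a sign vector that it has left. When $m>l$, the largest possible number of visits to one sign vector is exactly $(l-1)(n-l)+1$.
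\end{abstract}

\section{Introduction}
A sparse model is seldom fitted at a single value of its regularization parameter. One usually computes a path of solutions and chooses among the supports that appear on it. The lasso path is piecewise linear \cite{efron}, and each sign vector occupies at most one interval of it.

The exclusive lasso \cite{kowalski,zhou} is used when features should compete within prescribed groups, as stocks do within the sectors of an index fund. Let $\mathcal G$ be a partition of $\{1,\dots,n\}$ into $l$ groups, each with at least two elements, and let $A=[a_1,\dots,a_n]\in\R^{m\times n}$ with $m\ge2$. The model is
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\Big\{h(Ax)+\frac{\lambda}{2}\sum_{g\in\mathcal G}\|x_g\|_1^2\Big\},\qquad \lambda>0 .
\end{equation}
Here $h$ is either the least squares loss $\frac12\|z-b\|^2$ with $b\ne0$, or the logistic loss $\sum_j\log(1+\exp(-b_jz_j))$ with $b\in\{\pm1\}^m$. Positive weights on the features can be absorbed into the columns of $A$.

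Lin, Sun, Toh and Yuan \cite{lin} solve \eqref{eq:model} for both losses by a dual Newton based proximal point algorithm. They prove a sorting formula, stated earlier in \cite{kowalski}, for the proximal mapping of the regularizer. They also derive an HS-Jacobian whose structure is determined by the sign vector of the proximal point. The threshold in the sorting formula increases with $\lambda$. So for least squares with $A=I$ the supports are nested, and there are at most $n-l+1$ of them. We ask what remains of this for a general design. How does the number of supports depend on the partition? Can the path come back to a sign vector, and hence to a Jacobian structure, that it has left?

Exclusive lasso paths have been computed on grids \cite{campbell,sieving}, but we know of no earlier worst-case analysis for two or more groups. With one group, \eqref{eq:model} is a reparametrized lasso. Mairal and Yu \cite{mairal} showed that the lasso path has $(3^n+1)/2$ segments in the worst case, by a construction with $m=n$; see \cite{gartner} for support vector machines. For $n\gg m$, the upper bound theorem for polytopes limits the number of lasso models \cite{sepehri}, and its exponent $\lfloor m/2\rfloor$ is attained by parametric linear programs \cite{amenta}. We claim no novelty for the exponent in the case of one group.

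For $T\subseteq\{1,\dots,n\}$, let $r(T)$ be the number of groups that $T$ meets, and define
\begin{equation}\label{eq:F}
F_m(\mathcal G):=\#\big\{T\subseteq\{1,\dots,n\}\mid 2|T|-r(T)\le m-1\big\}.
\end{equation}
Our results, which concern designs in general position, are the following.
\begin{enumerate}
\item For every $m$, every $\mathcal G$ and both losses, the largest number of supports on one path lies between $C^{-m}F_m(\mathcal G)$ and $C^{m}F_m(\mathcal G)$, where $C$ is an absolute constant. For least squares, the same is true of the number of segments.
\item For groups of equal size and $n\ge m$, these numbers are, up to a factor $2^{O(m)}$,
\[
(n/m)^{\min\{m-1,\ \lfloor (m+l-1)/2\rfloor\}}.
\]
Thus an extra group raises the exponent as much as an extra observation does, until $l=m-1$.
\item For least squares and $m>l$, the largest number of separate intervals on which one sign vector can occur is exactly $(l-1)(n-l)+1$, whatever the group sizes.
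\end{enumerate}

Section \ref{sec:path} describes the path. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and Section \ref{sec:return} treats returns to a sign vector. The last section states what is left open.

\medskip
\noindent\textbf{Notations and preliminaries:} We write $t^+=\max\{t,0\}$, and $\sgn$ acts coordinatewise with $\sgn0=0$. The group containing $i$ is $g(i)$. The coordinate vectors are $e_j$, and $\mathrm e$ is Euler's number. A \emph{segment} of a path is a maximal interval of values of $\lambda$, possibly a single point, on which the sign vector of the solution is constant.

\section{The solution path of the exclusive lasso problem}\label{sec:path}

\subsection{Optimality conditions and general position}
For $u\in\R^m$, define
\[
\mu_g(u):=\max_{i\in g}|\langle a_i,u\rangle|,\qquad
\mathcal T(u):=\{(i,\sigma)\mid \sigma=\pm1,\ \sigma\langle a_i,u\rangle=\mu_{g(i)}(u)\}.
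\]
A vector $x$ solves \eqref{eq:model} if and only if $u=-\nabla h(Ax)$ satisfies
\begin{equation}\label{eq:kkt}
\mu_g(u)=\lambda\|x_g\|_1\ \text{ for all } g,\qquad (i,\sgn x_i)\in\mathcal T(u)\ \text{ whenever } x_i\ne0 .
\end{equation}
Solutions exist by coercivity. Since $h$ is strictly convex, they share the same $Ax$ and the same $u$, which we denote by $u(\lambda)$. We have $u(\lambda)\neq0$, since otherwise \eqref{eq:kkt} gives $x=0$ and $\nabla h(0)=0$.

An index is \emph{tied} at $u$ if it is one of at least two indices of its group $g$ that attain $\mu_g(u)$. A vector $\eta\in\{0,\pm1\}^n$ is \emph{compatible} with $u$ if $(i,\eta_i)\in\mathcal T(u)$ whenever $\eta_i\ne0$, and $\mu_g(u)=0$ whenever $\eta_g=0$. By \eqref{eq:kkt}, the sign vector of a solution is compatible with $u(\lambda)$. Note that $\mu_g(u)=0$ exactly when $\mathcal T(u)$ contains both signs of an index in $g$. Hence, if $\mathcal T(u)\subseteq\mathcal T(v)$, then being tied and being compatible both pass from $u$ to $v$.

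\begin{definition}
The matrix $A$ is in general position if $AZ$ has full column rank for every matrix $Z$ that has entries in $\{0,\pm1\}$, at most $m$ columns, and full column rank.
\end{definition}
This condition excludes finitely many proper algebraic subsets of $\R^{m\times n}$, so it holds for almost every $A$.

\begin{proposition}\label{prop:gp}
Let $A$ be in general position and $u\ne0$.
\begin{itemize}
\item[(1)] At most $2(m-1)$ indices are tied at $u$, and at most $9^{m-1}$ sign vectors are compatible with $u$.
\item[(2)] If $\eta$ is compatible with $u$, then $A$ is injective on
\[
\mathcal N_\eta:=\{z\mid {\rm supp}(z)\subseteq{\rm supp}(\eta),\ \langle\eta_g,z_g\rangle=0\text{ for all }g\}.
\]
\item[(3)] Problem \eqref{eq:model} has a unique solution $x(\lambda)$ for each $\lambda>0$.
\end{itemize}
\end{proposition}
\begin{proof}
For each maximizing index $i$, choose $\sigma_i$ with $(i,\sigma_i)\in\mathcal T(u)$; in case (2), take $\sigma_i=\eta_i$ when $\eta_i\neq0$. Fix a maximizing index $i_g$ in each group. The vectors $\sigma_ie_i-\sigma_{i_g}e_{i_g}$, where $i$ runs over the other maximizing indices and $g=g(i)$, are linearly independent, and $A$ maps them into $u^\perp$. So there are at most $m-1$ of them, and $A$ is injective on their span. This span contains $\mathcal N_\eta$, which proves (2).

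A group with $c\ge2$ maximizing indices contributes $c-1\ge c/2$ of these vectors, so at most $2(m-1)$ indices are tied. A group with a single maximizing index has $\mu_g(u)>0$, because $|g|\ge2$. Thus a compatible sign vector is determined outside the tied indices, and (1) follows.

If $x$ and $x'$ solve \eqref{eq:model}, then by \eqref{eq:kkt} they have the same group norms and no opposite signs. Hence $x-x'\in\mathcal N_\eta\cap\ker A$ for $\eta=\sgn(x+x')$, and (2) gives $x=x'$.
\end{proof}

\subsection{The case of the least squares loss}
Let $A$ be injective on $\mathcal N_\eta$. Denote by $x^\eta(\lambda)$ the unique minimizer of
\[
\frac12\|Ax-b\|^2+\frac\lambda2\sum_g\langle\eta_g,x_g\rangle^2
\quad\text{subject to}\quad {\rm supp}(x)\subseteq{\rm supp}(\eta),
\]
and put $u^\eta=b-Ax^\eta$. This description of the solution on a fixed signed support appears in \cite{campbell}. We attach \emph{test functions} of $\lambda$ to each index $i$. If $\eta_i\ne0$, there is one \emph{active} test, $\eta_ix_i^\eta$. If $\eta_i=0$, there are two \emph{inactive} tests,
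\[
\lambda\langle\eta_{g(i)},x^\eta_{g(i)}\rangle\pm\langle a_i,u^\eta\rangle .
\]

\begin{proposition}\label{prop:tests}
Let $A$ be in general position and injective on $\mathcal N_\eta$, and let $\nu=\min\{m,l\}$.
\begin{itemize}
\item[(1)] The set $\Lambda_\eta:=\{\lambda>0\mid\sgn x(\lambda)=\eta\}$ consists of the points where all active tests are positive and all inactive tests are nonnegative. On this set, $x=x^\eta$.
\item[(2)] In the variable $t=\lambda/(1+\lambda)$, each test is a polynomial of degree at most $\nu$ divided by a polynomial that is positive on $[0,1]$.
\item[(3)] The two tests of an inactive index sum to zero at $\lambda=0$. The active tests of a group sum to zero at $\lambda=\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
For a vector with signs $\eta$, the conditions \eqref{eq:kkt} on the support are the stationarity equations defining $x^\eta$. Off the support they are the inactive tests. This proves (1).

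The forms $\|Ax\|^2$ and $\sum_g\langle\eta_g,x_g\rangle^2$ are positive semidefinite, and their sum is positive definite on the vectors supported in ${\rm supp}(\eta)$. Take a basis $\{z_j\}$ of this space that diagonalizes both, with diagonal values $\alpha_j$ and $\beta_j$. Then
\[
x^\eta(\lambda)=\sum_j\frac{\langle b,Az_j\rangle}{\alpha_j+\lambda\beta_j}\,z_j .
\]
Terms with $\alpha_j=0$ vanish. Terms with $\beta_j=0$ are constant and contribute nothing to $\langle\eta_g,x^\eta_g\rangle$. At most $\nu$ terms remain, since the forms have ranks at most $m$ and $l$. So each test is a constant plus at most $\nu$ terms $c_j/(\lambda+\rho_j)$ with $\rho_j>0$, which gives (2). Also $\langle\eta_g,x^\eta_g\rangle$ is bounded as $\lambda\to0$ and tends to zero as $\lambda\to\infty$, which gives (3).
\end{proof}

By Proposition \ref{prop:gp}, the injectivity assumption holds whenever $\Lambda_\eta\ne\emptyset$.

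\section{An upper bound on the number of supports and segments}\label{sec:upper}
The sets $\mathcal T(u)$ describe the faces of the Minkowski sum of the polytopes ${\rm conv}\{\pm a_i\mid i\in g\}$. Sharp bounds on the face numbers of Minkowski sums are known \cite{adiprasito,weibel}. We derive the estimate we need by adapting Seidel's argument for polytopes \cite{seidel}.

\begin{proposition}\label{prop:cover}
There is a set $U$ of at most $4\cdot3^{m-1}F_m(\mathcal G)$ nonzero vectors such that every $u\ne0$ satisfies $\mathcal T(u)\subseteq\mathcal T(v)$ for some $v\in U$.
\end{proposition}
\begin{proof}
If $A^Tv=0$ for some $v\ne0$, take $U=\{v\}$. Assume now that $A$ has rank $m$. Call $v\ne0$ a \emph{corner} if $v^\perp$ is spanned by the differences $\sigma a_i-\sigma'a_{i'}$ with $(i,\sigma),(i',\sigma')\in\mathcal T(v)$ and $g(i)=g(i')$. Up to scaling there are finitely many corners, and $-v$ is a corner whenever $v$ is.

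The cone $\{v\mid\mathcal T(u)\subseteq\mathcal T(v)\}$ is defined by the inequalities
\[
\langle\sigma a_i-\sigma'a_{i'},v\rangle\ge0,\qquad (i,\sigma)\in\mathcal T(u),\quad i'\in g(i),\quad \sigma'=\pm1.
\]
It contains $u$. It is pointed, because if it contains $\pm v$ then every $\mu_g(v)$ vanishes. It therefore has an extreme ray, and such a ray is spanned by a corner. It remains to count the corners up to positive scaling.

Choose $c_0$ orthogonal to no corner, and consider a corner $v$ with $\langle c_0,v\rangle=1$. In each group fix a base pair in $\mathcal T(v)$, and select a basis of $v^\perp$ among the differences from the base pairs. Let $H$ be the set of pairs used, and let $r\le m-1$ be the number of groups used. Then $|H|=m-1+r$. Each $c\in\R^m$ has a unique representation
\[
c=\theta_0c_0+\sum_{(i,\sigma)\in H}\theta_{i,\sigma}\,\sigma a_i
\]
in which the $\theta_{i,\sigma}$ sum to zero within every group. Each $\theta_{i,\sigma}$ is a nonzero linear function of $c$. Fix one $c$ for which these coefficients are all nonzero, for all the corners. Split $H$ into $H^+$ and $H^-$ by the sign of $\theta_{i,\sigma}$. Because the group sums vanish, both parts meet all $r$ groups.

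Suppose that $\langle c_0,v'\rangle=1$ and $H^+\subseteq\mathcal T(v')$. Then
\[
\langle c,v'\rangle=\theta_0+\sum_{(i,\sigma)\in H^-}|\theta_{i,\sigma}|\big(\mu_{g(i)}(v')-\sigma\langle a_i,v'\rangle\big)\ge\theta_0 .
\]
Equality holds exactly when $H\subseteq\mathcal T(v')$, that is, when $v'=v$. So $H^+$ determines $v$ as a unique minimizer. In the same way $H^-$ determines $v$ as a unique maximizer.

The smaller of $H^+$ and $H^-$ has at most $(m-1+r)/2$ elements. Its set of indices $T$ is therefore counted in \eqref{eq:F}, and $|T|\le m-1$. Each such $T$ underlies at most $3^{m-1}$ sets of pairs. The choice between $H^+$ and $H^-$ and the sign of $\langle c_0,v\rangle$ give the factor $4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $A$ be in general position. For either loss, the path has at most $4\cdot27^{m-1}F_m(\mathcal G)$ distinct sign vectors. For least squares, it has at most $33m^2\,27^{m-1}F_m(\mathcal G)$ segments.
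\end{theorem}
\begin{proof}
Every sign vector on the path is compatible with some $v\in U$. The first claim follows from Propositions \ref{prop:gp} and \ref{prop:cover}.

For least squares, let $\bar\lambda>0$ be a boundary point of some $\Lambda_\eta$. By Proposition \ref{prop:tests}, some index $i$ has a test that vanishes at $\bar\lambda$ and is not identically zero. By continuity, $x^\eta(\bar\lambda)$ solves \eqref{eq:model}, the vector $\eta$ is compatible with $\bar u=u(\bar\lambda)$, and $\mu_g(\bar u)=\bar\lambda\langle\eta_g,x_g^\eta(\bar\lambda)\rangle$ for all $g$.

The index $i$ is tied at $\bar u$. This is clear if $\mu_{g(i)}(\bar u)=0$. Otherwise some $i'\in g(i)$ has $x^\eta_{i'}(\bar\lambda)\ne0$, whereas $x_i^\eta(\bar\lambda)=0$, and both indices attain the maximum.

Hence there is $v\in U$ with which $\eta$ is compatible and at which $i$ is tied. Each index has at most two tests, and a nonzero test has at most $m$ zeros. The total number of boundary points is thus at most
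\[
B:=|U|\cdot9^{m-1}\cdot2(m-1)\cdot2m\le16m^2\,27^{m-1}F_m(\mathcal G).
\]
There are at most $2B+1$ segments.
\end{proof}

\section{A matching lower bound for every group structure}\label{sec:lower}
We first embed a parametric linear program in the path. We then construct such a program with many breakpoints.

\subsection{Reduction to a parametric linear program}
Let $d=m-1$. Given $\alpha_i\in\R^d$ and $\beta_i\in\R$ for $i=1,\dots,n$, put
\[
\phi_g(y)=\max_{i\in g}\{\beta_i+\langle\alpha_i,y\rangle\},\qquad
\Gamma(t)=\inf_{y\in\R^d}\Big\{\sum_g\phi_g(y)-ty_1\Big\}.
\]
By linear programming duality, $\Gamma(t)=\sup\{\langle\beta,\theta\rangle\mid\theta\in\Theta(t)\}$, where
\[
\Theta(t)=\Big\{\theta\in\R^n_+\ \Big|\ \sum_{i\in g}\theta_i=1\text{ for all }g,\ \ \sum_i\theta_i\alpha_i=te_1\Big\}.
\]
We say that $\Gamma$ \emph{separates} $t_1,\dots,t_P$ if it is finite at these points and
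\begin{equation}\label{eq:sep}
2\Gamma\big((t_j+t_k)/2\big)>\Gamma(t_j)+\Gamma(t_k)\qquad\text{for all }j\ne k .
\end{equation}

\begin{proposition}\label{prop:embed}
Suppose that $\Gamma$ separates $P$ points. Then, for either loss with $b=(1,\dots,1)$, there is a design in general position whose path has at least $P$ distinct supports.
\end{proposition}
\begin{proof}
Let $\bar u=(2,1,\dots,1)$. For $0<s<1/4$, the equation $-\nabla h(z)=s\bar u$ has the solution
\[
z_j(s)=1-s\bar u_j\quad\text{(least squares)},\qquad
z_j(s)=\log\Big(\frac1{s\bar u_j}-1\Big)\quad\text{(logistic)}.
\]
In both cases $z(s)$ is positive and lies in the plane $\{z_2=\dots=z_m\}$. Its direction is not constant, because $z_1/z_2$ is less than $1$ and tends to $1$ as $s\to0$.

Put $f_0=\bar u/\|\bar u\|^2$, and choose a basis $f_1,\dots,f_d$ of $\bar u^\perp$ with $f_1$ in this plane. Then
\[
z(s)=\xi(s)\big(lf_0+t(s)f_1\big),
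\]
where $\xi(s)>0$ and $t(s)$ is continuous and nonconstant. Multiplying all $\phi_g$ by a small positive constant and adding a multiple of $y_1$ to one of them contracts and translates the separated points. We may therefore assume that $t_j=t(s_j)$ for some $s_j$. Set $\xi_j=\xi(s_j)$ and $\lambda_j=s_j/\xi_j$.

For $\epsilon>0$, choose $A^\epsilon$ in general position with columns
\[
a_i^\epsilon=(1+\epsilon\beta_i)f_0+\sum_{k=1}^d(\alpha_i)_kf_k+O(\epsilon^2),
\]
and let $A^0$ be the limit as $\epsilon\to0$. Every column of $A^0$ has inner product $1$ with $\bar u$. For $\theta\in\Theta(t_j)$, which is nonempty, we have $A^0(\xi_j\theta)=z(s_j)$. So $\xi_j\theta$ satisfies \eqref{eq:kkt} at $\lambda_j$ with $u=s_j\bar u$. All solutions share $A^0x$ and $u$, and it follows from \eqref{eq:kkt} that the solution set for $(A^0,\lambda_j)$ is exactly $\xi_j\Theta(t_j)$.

Suppose that, for some $j\ne k$ and arbitrarily small $\epsilon$, the solutions for $A^\epsilon$ at $\lambda_j$ and $\lambda_k$ have the same support. These solutions are bounded, since their objective values are at most $h(0)$. Pass to a sequence $\epsilon\to0$ along which the common support is a fixed set $S$ and the solutions converge. The limits are $\xi_j\theta$ and $\xi_k\theta'$, where $\theta\in\Theta(t_j)$ and $\theta'\in\Theta(t_k)$ are supported in $S$.

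Let $u^\epsilon$ be the vector $u(\lambda_j)$ for $A^\epsilon$, so that $u^\epsilon\to s_j\bar u$. Put $\kappa_\epsilon=\langle f_0,u^\epsilon\rangle$ and $y^\epsilon=(\langle f_1,u^\epsilon\rangle,\dots,\langle f_d,u^\epsilon\rangle)/(\epsilon\kappa_\epsilon)$. Then $\kappa_\epsilon\to s_j$ and
\[
\langle a_i^\epsilon,u^\epsilon\rangle=\kappa_\epsilon\big(1+\epsilon(\beta_i+\langle\alpha_i,y^\epsilon\rangle)\big)+O(\epsilon^2).
\]
These inner products tend to $s_j>0$. By \eqref{eq:kkt}, each $i\in S$ maximizes them within its group, so
\[
\beta_i+\langle\alpha_i,y^\epsilon\rangle\ge\phi_{g(i)}(y^\epsilon)-O(\epsilon),\qquad i\in S .
\]
Sum these inequalities with the weights $\bar\theta=(\theta+\theta')/2$, and write $\bar t=(t_j+t_k)/2$. This gives
\[
\frac{\Gamma(t_j)+\Gamma(t_k)}2\ge\langle\beta,\bar\theta\rangle\ge\sum_g\phi_g(y^\epsilon)-\bar t\,y_1^\epsilon-O(\epsilon)\ge\Gamma(\bar t)-O(\epsilon),
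\]
which contradicts \eqref{eq:sep}. So the $P$ supports are distinct for all small $\epsilon$.
\end{proof}

\subsection{A convex function with a zigzag valley}
We multiply breakpoints by folding an interval repeatedly. This idea underlies deformed products of polytopes \cite{amenta} and lower bounds for deep networks \cite{montufar}. Here the fold has to be convex, and it has to split among groups of arbitrary sizes.

For an integer $N\ge1$ and $(s,s')\in[0,1]^2$, define
\[
Z_N(s,s')=s'+2\sum_{k=0}^{N-1}\ell_k(s,s')^+,\qquad
\ell_k(s,s')=\begin{cases}Ns-k-s',&k\text{ even},\\ Ns-k-1+s',&k\text{ odd}.\end{cases}
\]
We call the functions $\ell_k^+$ the \emph{hinges} of $Z_N$. Let $\omega(x)$ be the distance from $x$ to the nearest even integer, and let $\zeta$ be the piecewise linear interpolant of $x^2$ at the integers.

\begin{proposition}\label{prop:zigzag}
On $[0,1]^2$, a sum of $c$ hinges of $Z_N$ is a maximum of $c+1$ affine functions, and
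\begin{equation}\label{eq:valley}
Z_N(s,s')=\zeta(Ns)+|s'-\omega(Ns)| .
\end{equation}
Moreover, for any positive integers $N_1,\dots,N_J$ there are $\gamma_1,\dots,\gamma_J>0$ such that the convex piecewise linear function
\[
\psi(s_1)=\min_{s_2,\dots,s_J\in[0,1]}\ \sum_{j=1}^J\gamma_jZ_{N_j}(s_j,s_{j+1}),\qquad s_{J+1}:=\tfrac12,
\]
has at least $N_1\cdots N_J$ breakpoints in $(0,1)$.
\end{proposition}
\begin{proof}
On the square we have $\ell_0\ge\ell_1\ge\cdots$. So a sum of $c$ hinges is the largest of the $c+1$ initial partial sums of the corresponding $\ell_k$.

Let $x=Ns\in[k,k+1]$. Then $\ell_j\ge0$ for $j<k$ and $\ell_j\le0$ for $j>k$. Adding the terms gives
\[
Z_N=\begin{cases}2kx-k^2+s'+2(\omega(x)-s')^+,&k\text{ even},\\
2kx-k^2+1-s'+2(s'-\omega(x))^+,&k\text{ odd}.\end{cases}
\]
Both expressions equal $(2k+1)x-k(k+1)+|s'-\omega(x)|$, which is \eqref{eq:valley}.

Take $\gamma_J=1$. The function $\psi_J(s)=Z_{N_J}(s,\frac12)$ has $N_J$ breakpoints in $(0,1)$. Given $\psi_{j+1}$, choose $\gamma_j$ larger than its Lipschitz constant. By \eqref{eq:valley},
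\[
\psi_j(s):=\min_{s'\in[0,1]}\{\gamma_jZ_{N_j}(s,s')+\psi_{j+1}(s')\}=\gamma_j\zeta(N_js)+\psi_{j+1}(\omega(N_js)).
\]
On each of the $N_j$ intervals where $\zeta(N_js)$ is affine, $\omega(N_js)$ is an affine bijection onto $[0,1]$. So $\psi_j$ has at least $N_j$ times as many breakpoints as $\psi_{j+1}$. Finally, $\psi=\psi_1$.
\end{proof}

\subsection{Distributing the construction among the groups}
A term $Z_N$ that is given its own groups uses one dimension. A term that is imposed through constraints can share groups with other terms, but it needs an epigraph variable and so uses two dimensions. This accounts for the expression $2|T|-r(T)$ in \eqref{eq:F}.

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $C=66$. For either loss, the largest number of distinct supports on a path of \eqref{eq:model}, over all $b$ and all $A\in\R^{m\times n}$ in general position, lies between
\[
C^{-m}F_m(\mathcal G)\quad\text{and}\quad C^{m}F_m(\mathcal G).
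\]
For least squares, the largest number of segments lies between the same bounds.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}, as $33m^227^{m-1}\le66^m$. A path has at least as many segments as supports, so it suffices to produce many supports.

Every set counted in \eqref{eq:F} has fewer than $m$ elements. If $n<24m$, then $F_m(\mathcal G)\le(24\mathrm e)^m\le66^m$ and there is nothing to prove. Assume that $n\ge24m$.

\emph{Step 1: choice of parameters.} Let $E_r$ be the $r$th elementary symmetric polynomial of the group sizes, and let $q_r=\lfloor(d-r)/2\rfloor$. A set in \eqref{eq:F} that meets $r$ groups consists of one index from each of them and at most $q_r$ further indices. Hence
\[
F_m(\mathcal G)\le1+\sum_{r=1}^{\min\{l,d\}}E_r\,(\mathrm en/q_r)^{q_r},
\]
where a power with exponent zero is read as $1$. Fix $r$ with the largest summand, and put $q=q_r$ and $J=r+q$. Then $E_r(\mathrm en/q)^q\ge F_m(\mathcal G)/m$ and $J+q\le d$.

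Give each group $|g|-1\ge|g|/2$ \emph{slots}. Assign the groups independently and uniformly to $r$ classes, and let $c_j$ be the number of slots in class $j$. The expectation of $c_1\cdots c_r$ is at least $r!\,r^{-r}2^{-r}E_r$. So we may fix an assignment with $c_1\cdots c_r\ge(2\mathrm e)^{-r}E_r>0$. Set
\[
N_j=\lceil c_j/2\rceil\quad(j\le r),\qquad N_j=\lceil n/(8q)\rceil\quad(r<j\le J).
\]
Since $r+2q\le m$,
\[
P:=N_1\cdots N_J\ge(4\mathrm e)^{-r}(8\mathrm e)^{-q}F_m(\mathcal G)/m\ge22^{-m}F_m(\mathcal G).
\]

\emph{Step 2: a constrained program.} Use the variables $y=(s_1,\dots,s_J,z_{r+1},\dots,z_J)$. There are $J+q\le d$ of them, and nothing will depend on any remaining coordinate of $\R^d$. Let $Y$ be the polytope defined by
\[
0\le s_j\le1\quad(j\le J),\qquad Z_{N_j}(s_j,s_{j+1})\le z_j\le N_j^2+1\quad(j>r).
\]
By Proposition \ref{prop:zigzag}, it is described by at most
\[
2J+\sum_{j>r}(N_j+2)\le n/8+q+2(J+q)\le n/8+5m/2
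\]
affine inequalities $\chi_k(y)\le0$.

Take $\gamma_j$ and $\psi$ from Proposition \ref{prop:zigzag}. For $j\le r$, place the hinges of $Z_{N_j}(s_j,s_{j+1})$, multiplied by $2\gamma_j$, in distinct slots of class $j$. For a group that receives $c$ hinges, let $\bar\phi_g$ be the maximum of $c+1$ affine functions that equals their sum on $Y$. Add the affine function $\sum_{j\le r}\gamma_js_{j+1}+\sum_{j>r}\gamma_jz_j$ to one of the $\bar\phi_g$. Then add constants to make all $\bar\phi_g$ nonnegative on $Y$. Up to an additive constant,
\[
\bar\Gamma(t):=\min_{y\in Y}\Big\{\sum_g\bar\phi_g(y)-ty_1\Big\}=\min_{s\in[0,1]}\{\psi(s)-ts\}.
\]
Each breakpoint $s$ of $\psi$ gives an interval on which $\bar\Gamma$ has slope $-s$. Choosing interior points of $P$ such intervals, we see that $\bar\Gamma$ separates $P$ points.

\emph{Step 3: removal of the constraints.} The number of unused slots is at least
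\[
(n-l-r)/2\ge n/4-m/2\ge n/8+5m/2 .
\]
Place each $\chi_k$ in its own unused slot. For $M>0$, let $\phi_g$ be the maximum of $\bar\phi_g$ and the functions $M\chi_k$ placed in $g$. This is a maximum of at most $|g|$ affine functions, and of exactly $|g|$ if we allow repetitions. On $Y$ we have $\phi_g=\bar\phi_g$, so $\Gamma\le\bar\Gamma$.

Hoffman's error bound \cite{hoffman} gives $\gamma>0$ with $\max_k\chi_k(y)\ge\gamma\,{\rm dist}(y,Y)$ for $y\notin Y$. Fix $t$ and put $\delta={\rm dist}(y,Y)$. The $\bar\phi_g$ are Lipschitz and bounded on $Y$, so there is $L$, independent of $M$ and $y$, such that
\[
\sum_g\phi_g(y)-ty_1\ge\bar\Gamma(t)-L\delta+\big(M\gamma\delta-L(1+\delta)\big)^+ .
\]
The infimum of the right side over $\delta\ge0$ tends to $\bar\Gamma(t)$ as $M\to\infty$. Thus $\Gamma\to\bar\Gamma$ pointwise, and $\Gamma$ separates the same $P$ points for large $M$. Proposition \ref{prop:embed} completes the proof.
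\end{proof}

For groups of equal size, $F_m(\mathcal G)$ is estimated in the appendix, with the following result.

\begin{corollary}\label{cor:equal}
Suppose that the $l$ groups have equal size and $n\ge m$. Up to a factor $2^{O(m)}$, the worst-case numbers in Theorem \ref{thm:main} equal $(n/m)^{J}$, where $J=\min\{m-1,\lfloor(m+l-1)/2\rfloor\}$.
\end{corollary}

\begin{remark}
For $m=3$ we have $F_3(\mathcal G)=1+n+\sum|g|\,|g'|$, where the sum is over unordered pairs of distinct groups. With three observations, the lasso therefore has $O(n)$ supports on its path, while two equal groups already allow $\Theta(n^2)$. At the other extreme, groups of size two attain the largest order $n^{m-1}$ for every fixed $m$.
\end{remark}

\section{The number of visits to a sign vector}\label{sec:return}
In this section $h$ is the least squares loss. A \emph{visit} to $\eta$ is a connected component of $\Lambda_\eta$. Let $V_m(\mathcal G)$ be the largest number of visits, over all $\eta$, all $b$ and all $A\in\R^{m\times n}$ in general position.

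\begin{theorem}\label{thm:visits}
If $m>l$, then $V_m(\mathcal G)=(l-1)(n-l)+1$. In general,
\[
(\min\{m-1,l\}-1)(n-l)+1\le V_m(\mathcal G)\le(\min\{m,l\}-1)(n-l)+1 .
\]
The lower bound is achieved by a sign vector with exactly one nonzero entry in each group.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\nu=\min\{m,l\}$ and $\Lambda_\eta\ne\emptyset$. In a group with $\eta_g=0$, the two tests of each index are opposite, so they vanish on $\Lambda_\eta$. If one of them is not identically zero, then $\Lambda_\eta$ has at most $\nu$ points and the bound holds. So assume that all tests of such groups vanish identically.

Suppose that there are $V$ visits. Choose $\lambda_1<\lambda_1'<\lambda_2<\dots<\lambda_{V-1}'<\lambda_V$ with $\lambda_j\in\Lambda_\eta$ and $\lambda_j'\notin\Lambda_\eta$. By Proposition \ref{prop:tests}, we can charge each $\lambda'_j$ to a test that is nonpositive there and is not identically zero. If a group has only one active index, then $2\lambda$ times its test is the sum of the two tests of an inactive index of that group. A charge to this active test can thus be moved to one of those two tests, and we move it.

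A nonzero polynomial of degree at most $\nu$ cannot be alternately nonnegative and nonpositive at $\nu+2$ points, since its divided difference at those points is zero. A test charged $c\geq1$ times alternates in this way at $2c+1$ points, beginning and ending with nonnegative values. By Proposition \ref{prop:tests}(2), $c\le\lfloor\nu/2\rfloor$. If the test is also nonpositive at $\lambda=0$ or at $\lambda=\infty$, it alternates at one more point, and $c\le\lfloor(\nu-1)/2\rfloor$.

By Proposition \ref{prop:tests}(3), the second bound applies to one of the two tests of each inactive index. Such an index therefore receives at most $\lfloor\nu/2\rfloor+\lfloor(\nu-1)/2\rfloor=\nu-1$ charges. The second bound also applies to one active test in each group with $k\ge2$ active indices. These indices together receive at most
\[
(k-1)\lfloor\nu/2\rfloor+\lfloor(\nu-1)/2\rfloor\le(k-1)(\nu-1)
\]
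charges. Each group thus receives at most $(|g|-1)(\nu-1)$ charges, and $V-1\le(n-l)(\nu-1)$.

\emph{Lower bound.} Let $p=\min\{m-1,l\}$. Number the coordinates of $\R^m$ from $0$, and take $b=e_0+\dots+e_p$. Choose a representative $i_g$ in each group and a map $\iota$ from $\mathcal G$ onto $\{1,\dots,p\}$. Set $a_{i_g}=c_ge_{\iota(g)}$, where $c_g>0$ and $\sum_{\iota(g)=k}c_g^2=k$ for each $k$. Let $\eta$ be $1$ on the representatives and $0$ elsewhere. Then $\mathcal N_\eta=\{0\}$ and $x^\eta$ is a ridge regression path, with
\[
u^\eta_k=\frac{\lambda}{\lambda+k}\quad(0\le k\le p),\qquad \lambda x^\eta_{i_g}=c_gu^\eta_{\iota(g)}>0 .
\]
Put $W=\prod_{k=1}^p(\lambda+k)$. The polynomials $Wu_k^\eta=\prod_{0\le j\le p,\,j\ne k}(\lambda+j)$ form a basis of the polynomials of degree at most $p$. So, by the choice of $a_i$, we can make $W\langle a_i,u^\eta\rangle$ equal to any such polynomial.

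We use the classical Chebyshev rational functions with prescribed poles \cite{borwein}. For each $i\in g\setminus\{i_g\}$, take a number $\tau_i>0$ and consider, for $\lambda\ge\tau_i$,
\[
Q_i(\lambda)=\prod_{0\le j\le p,\ j\ne\iota(g)}\Big(\sqrt{\tau_i+j}+\sqrt{-1}\,\sqrt{\lambda-\tau_i}\Big)^2 .
\]
Its modulus is $Wu^\eta_{\iota(g)}$. Its real part is an even polynomial of degree $2p$ in $\sqrt{\lambda-\tau_i}$, hence a polynomial of degree $p$ in $\lambda$. Choose $a_i$ with $W\langle a_i,u^\eta\rangle=c_g\,{\rm Re}\,Q_i$. Then
\[
\langle a_i,u^\eta\rangle=\lambda x^\eta_{i_g}\cos 2\vartheta_i(\lambda),\qquad
\vartheta_i(\lambda)=\sum_{0\le j\le p,\ j\ne\iota(g)}\arctan\sqrt{\frac{\lambda-\tau_i}{\tau_i+j}} .
\]
On $(\tau_i,\infty)$, the function $\vartheta_i$ increases strictly from $0$ to $p\pi/2$. So $|\cos2\vartheta_i|=1$ at exactly $p-1$ points of this interval, which we call contact points.

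Since $\vartheta_i(\lambda)$ decreases strictly with $\tau_i$, each contact point is a continuous, strictly increasing function of $\tau_i$. If $\tau_i$ is slightly less than $1$, all its contact points exceed $1$. Choose the $\tau_i$ in this range one after another, each time avoiding finitely many values, so that all $(p-1)(n-l)$ contact points are distinct. They divide $(1,\infty)$ into $(p-1)(n-l)+1$ open intervals. Pick one point in each. All tests are positive at the picked points.

Now multiply every column other than the representatives by $1+\epsilon$. This does not change $x^\eta$ or $u^\eta$. For small $\epsilon>0$, all tests stay positive at the picked points, and some test is negative at each contact point. These finitely many strict inequalities survive a small perturbation of $A$ into general position. By Proposition \ref{prop:tests}(1), the picked points then lie in different components of $\Lambda_\eta$.
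\end{proof}

\begin{remark}
For $l=1$, Theorem \ref{thm:visits} gives the single visit known for the lasso. With two groups and three observations, one signed pair of features can already be selected on $n-1$ separate intervals. So equal sign vectors at two grid points do not imply that the model is constant between them, although they do for the lasso.
\end{remark}

\section{Conclusion}
We have determined the worst-case number of supports on an exclusive lasso path, up to a factor $2^{O(m)}$, for every partition into groups of size at least two. For least squares we have also determined the number of segments to the same accuracy and, when $m>l$, the exact number of visits to one sign vector. The lower bounds use highly structured designs and make no claim about typical data.

Two questions remain open. Theorem \ref{thm:main} is not sharp when $n=O(m)$, and we do not know whether repeated visits can push the number of segments above the lasso maximum $(3^n+1)/2$. For the logistic loss we have counted supports and sign vectors, but not visits or segments.

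\appendix
\section{Proof of Corollary \ref{cor:equal}}
Let $r=\min\{l,m-1\}$, so that $J=\lfloor(m-1+r)/2\rfloor$ and $r\le J<m\le n$. A set $T$ counted in \eqref{eq:F} has $r(T)\le r$, hence $|T|\le J$. Therefore
\[
F_m(\mathcal G)\le(\mathrm en/J)^J\le\mathrm e^{2m}(n/m)^J .
\]
Conversely, every set of size $J$ that meets at least $r$ groups is counted. Such a set can be built by choosing one index from each of $r$ groups and then $J-r$ further indices. Each set arises in at most $2^J$ ways, so
\[
F_m(\mathcal G)\ge2^{-J}\binom lr\Big(\frac nl\Big)^r\binom{n-r}{J-r}\ge2^{-J}\Big(\frac nr\Big)^r\Big(\frac nJ\Big)^{J-r}\ge2^{-m}\Big(\frac nm\Big)^J .
\]
The corollary now follows from Theorem \ref{thm:main}.

\end{document}
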